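# Ergodic Layered Erasure and Gaussian One-Sided Interference Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capacity regions are studied for one-sided networks, in which $K$ *interferers* suffer no interference and disturb any number of *victims*, which disturb no one. Fading is i.i.d. in time and known only at the receivers. Suppose that no cross link into a victim ever has a higher level than that victim's direct link. Inner and outer bounds are then shown to:

- i) coincide for layered erasure networks with arbitrary cross fading, if each interferer's direct link is on–off and, when on, at least as strong as its cross links (as always holds with a single layer);
- ii) coincide for layered erasure networks with arbitrary fading, if each victim hears at most one interferer at a time;
- iii) differ by at most $\log\log\mathrm{SNR}+O(K)$ bits per user for real scalar Gaussian networks with arbitrary bounded large-scale fading and independent small-scale fading of bounded density.

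Without the assumption on the victims' links, each victim's gap grows by the mean number of levels by which its interference exceeds its signal.

## I. Introduction

Little is known about the capacity of fading interference channels (IFCs) whose transmitters have no channel state information (CSI), and most of it concerns two users. Aggarwal, Sankar, Calderbank and Poor [1] introduced the layered erasure one-sided IFC, building on [2], [3], and found its sum capacity in several regimes. Zhu and Guo [4] determined its capacity region and approximated that of the Gaussian counterpart within a constant gap. Two-sided channels have been studied for binary fading [5] and for fading with a finite logarithmic Jensen gap [6].

With more users, the interferers can try to align their signals at a victim. Bresler, Parekh and Tse [7] found the capacity regions of the deterministic many-to-one and one-to-many IFCs and approximated the Gaussian ones. Their gains are fixed and known to the transmitters, as are those in the recent finite-field sum-capacity result of [8]. For fading many-to-one channels without transmitter CSI, Cadambe and Jafar [9] identified a regime in which treating interference as noise achieves the sum capacity. Bandemer and El Gamal [10] asked how little a single transmitter can disturb other receivers at a given rate. They solved the case of one disturbed receiver and gave bounds for deterministic channels with two. These works leave open how much alignment survives fading, and whether one choice of codes can be best for many victims with unrelated fading laws.

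This paper answers both questions for three classes of one-sided networks with any number of users. The main step is an extremal theorem. Arbitrary codes of the interferers can be replaced by time-shared linear erasure codes that have the same rates and deliver no more interference to *any* victim. The replacement does not depend on the cross fading. This holds exactly for the layered erasure classes i) and ii) of the abstract, and up to a doubly logarithmic gap for the Gaussian class iii).

If a victim's direct level is never below its cross levels, its rate is determined by the amount of interference. The extremal theorem then gives the whole capacity region as an explicit polytope, exactly in i) and ii) and approximately in iii). In i), alignment can survive fading, and its value is given by the minors of the matrix of fading states. In iii), only alignment in time and signal level survives. To our knowledge, these are the first such characterizations for many-to-one channels with arbitrarily distributed cross levels and no transmitter CSI. The two-user result of [4] needs no assumption on the victim's link, so it is not contained in ours.

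Several tools are borrowed. Lemma 1 is the tensorization of the "more capable" order of Körner and Marton [12]. Lemma 3 is a non-asymptotic form of a sum-set inequality of Davoodi and Jafar [11], proved by their aligned image set method. Using one linear code at several encoders goes back to [13], and the threshold rounding comes from discrete convex analysis [14].

Section II gives the models. Section III proves the extremal theorems for the multiple-access channel (MAC) from the interferers to a victim. Section IV derives the capacity results and gives examples. Section V concludes.

## II. Channel Model and Preliminaries

The users are interferers $k\in\{1,\dots,K\}$ and victims $m$ from a finite set. Receiver $k$ hears only transmitter $k$. Receiver $m$ hears transmitter $m$ and the interferers. The link from transmitter $l$ to receiver $i$ has a random *level* $N_{il}\in\{0,\dots,q\}$, and the levels have an arbitrary joint law.

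The fading state is i.i.d. over time. The receivers know it, and the transmitters know only its law. Messages are independent, and $\mathcal C$ denotes the capacity region. Logarithms are to base 2.

**Layered erasure model.** We work with Laurent series in $D$ over $\mathbb F_2$ and write $\mathcal O=\mathbb F_2[[D]]$. Let $[x]$ be the part of $x$ with negative exponents. An input with bits $X_{i,1},\dots,X_{i,q}$, most significant first, is written $X_i=\sum_j X_{i,j}D^{j-1}$. The shift-and-XOR channel of [1] becomes
$$Y_k=[D^{-N_{kk}}X_k],\qquad Y_m=[D^{-N_{mm}}X_m]+V_m,\qquad V_m=\Big[\sum_k D^{-N_{mk}}X_k\Big].$$

**Gaussian model.** The inputs are real with average power at most 1, the noises $Z_i$ are standard normal, and
$$Y_k=2^{N_{kk}}G_{kk}X_k+Z_k,\qquad Y_m=2^{N_{mm}}G_{mm}X_m+V_m,\qquad V_m=\sum_k2^{N_{mk}}G_{mk}X_k+Z_m .$$
The small-scale gains $G_{il}$ are part of the state. Given the levels, they are independent and have second moment at most 1. Those on links of positive level have conditional density at most $\kappa$, where $\kappa\ge1$. Any bounded large-scale gain can be rounded up to a power of two, at the price of doubling $\kappa$. The large-scale SNR is at most $4^q$.

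In both models, $\pi_m$ is the law of the *cross state* $s=(N_{m1},\dots,N_{mK})$, and
$$\Delta_m=\mathbb E\big[(\max_kN_{mk}-N_{mm})^+\big].$$

**Definition 1.** The network is *covered* if $\Delta_m=0$ for every victim $m$.

Let $\Delta$ be the vector with entry $\Delta_m$ for each victim and $0$ for each interferer. For a finite set $\mathcal P$ of vectors, $\mathcal R(\mathcal P)$ is the set of nonnegative vectors dominated by a convex combination of points of $\mathcal P$.

All entropies and mutual informations are conditioned on the fading states and on any auxiliary labels, which are independent of the inputs. We write $X^n=(X(1),\dots,X(n))$, and $f(B)=\sum_{b\in B}f_b$ for a set $B$.

**Lemma 1.** *Let $V,V'$ be the outputs of two memoryless channels with input $X$. If $I(X;V)\ge I(X;V')-\eta$ for every input law, then $I(X^n;V^n)\ge I(X^n;V'^n)-n\eta$ for every law of $X^n$.*

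*Proof.* Run the channels independently, and let $W_t=(V'(1),\dots,V'(t-1),V(t+1),\dots,V(n))$. Then
$$I(X^n;W_t,V(t))-I(X^n;W_t,V'(t))=I(X(t);V(t)|W_t)-I(X(t);V'(t)|W_t)\ge-\eta .$$
The left side telescopes when summed over $t$. ∎

We also use two elementary facts.

**(F1)** Take a uniformly random binary $d\times n$ matrix with $d\le np$, and keep each column independently with probability $p$. The expected rank is at least $d-\sqrt n-1$. Indeed, the kernel of a random $d\times e$ matrix on its shorter side has expected size below 2, so its expected rank is at least $\min(d,e)-1$. The number of kept columns has mean $np$ and standard deviation below $\sqrt n$.

**(F2)** An integer random variable $Q$ satisfies $H(Q)\le2\,\mathbb E\log(1+|Q|)+2$. This is Gibbs' inequality together with $\sum_{z\in\mathbb Z}(1+|z|)^{-2}<4$.

## III. Layered Fading MAC: Least Output Entropy

### A. On–Off Direct Links

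**Definition 2.** A layered erasure network is *on–off* if there are integers $q_k\le q$ such that $N_{kk}\in\{0,q_k\}$ and $N_{mk}\le q_k$ almost surely, for all $k$ and $m$.

Every network with $q=1$ is on–off.

For a Laurent series $x$, let $\deg x$ be minus its lowest exponent, with $\deg0=-\infty$. Thus $\mathcal O=\{x:\deg x\le0\}$. For a matrix $M$ of Laurent series, put
$$\mu(M)=\dim_{\mathbb F_2}\{[Mx]:\ x\text{ a vector over }\mathcal O\}.$$
Row and column operations that are invertible over $\mathcal O$ preserve $\mu$. A diagonal matrix has $\mu=\sum_i(\deg M_{ii})^+$. The Smith normal form therefore gives, for square $M$,
$$\mu(M)\ge\deg\det M.\tag{1}$$

A *pair* $(J,B)$ for $M$ is a set of rows and a set of columns such that $M_{JB}$ is square and nonsingular. The empty pair is allowed and has determinant 1.

**Lemma 2.** *Give the rows of $M$ real weights $\lambda_s$ and its columns real weights $a_k$. For $\theta\in[0,1)$, put*
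$$\lambda_s^\theta=\lfloor\lambda_s+\theta\rfloor,\qquad a_k^\theta=\lceil a_k-\theta\rceil,\qquad M^\theta_{sk}=D^{\lambda_s^\theta+a_k^\theta}M_{sk}.$$
*Then some pair $(J,B)$ satisfies*
$$\deg\det M_{JB}-\lambda(J)-a(B)=\int_0^1\mu(M^\theta)\,d\theta .$$

*Proof.* Let $g_{sk}=\deg M_{sk}-\lambda_s-a_k$. For a nonzero entry, $\deg M^\theta_{sk}$ is an integer at distance less than 1 from $g_{sk}$, and its mean over $\theta$ is $g_{sk}$. If no $g_{sk}$ is positive, every entry of $M^\theta$ lies in $\mathcal O$, and the empty pair works.

Otherwise, choose $(s,k)$ to maximize $g_{sk}$. Then $\deg M_{sk}^\theta\ge0$ for all $\theta$. Along row $s$ and column $k$, respectively,
$$\deg M^\theta_{sk'}=\lfloor\deg M_{sk'}-a_{k'}+\theta\rfloor-\lambda_s^\theta,\qquad
\deg M^\theta_{s'k}=\lceil\deg M_{s'k}-\lambda_{s'}-\theta\rceil-a_k^\theta .$$
Rounding is monotone, so $M^\theta_{sk}$ has the largest degree in its row and in its column, for every $\theta$. The rest of that row and column can therefore be cleared by operations with coefficients in $\mathcal O$.

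Let $M'$ be the Schur complement of the entry $M_{sk}$ in $M$. Taking Schur complements commutes with scaling rows and columns. Hence
$$\mu(M^\theta)=\deg M^\theta_{sk}+\mu(M'^{\,\theta}).$$
By induction on the size, take a suitable pair $(J',B')$ for $M'$, and add $s$ and $k$ to it. The new minor is $\pm M_{sk}\det M'_{J'B'}$, so both sides of the claimed identity increase by $g_{sk}$. ∎

Let $p_k=\Pr[N_{kk}=q_k]$. List the distinct positive values of the $p_k$ as $u_1<\dots<u_L$, and put $u_0=0$. *Slice* $i$ is the interval $[u_{i-1},u_i)$, of width $w_i$.

A *back-off array* is a real array $a=(a_{k,i})$ with $0\le a_{k,i}\le q_k$, and with $a_{k,i}=q_k$ whenever $u_i>p_k$. Let $\Omega$ be the finite set of integer back-off arrays. For $a\in\Omega$, define
$$r_k(a)=\sum_iw_i(q_k-a_{k,i}),$$
$$\Phi_m(a)=\min_\lambda\Big\{\sum_s\pi_m(s)\lambda_s+\sum_iw_i\,\mu\big((D^{\lambda_s+a_{k,i}-s_k})_{s,k}\big)\Big\}.\tag{2}$$
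Here $s$ ranges over the support of $\pi_m$, and the $\lambda_s$ are nonnegative integers. Values above $q$ are never needed.

For $q=1$, (2) is the minimum over subspaces $W\subseteq\mathbb F_2^K$ of
$$\pi_m(s\notin W)+\sum_iw_i\dim W_i,$$
where $W_i$ is the projection of $W$ onto the coordinates $\{k:a_{k,i}=0\}$.

**Theorem 1.** *Consider an on–off layered erasure network.*

*(a) For any independent inputs $X_1^n,\dots,X_K^n$, there is a random $A\in\Omega$, whose law does not depend on the cross fading, such that*
$$H(Y_k^n)=n\,\mathbb E\,r_k(A)\ \text{ for all }k,\qquad H(V_m^n)\ge n\,\mathbb E\,\Phi_m(A)\ \text{ for all }m .$$

*(b) For each $a\in\Omega$, there are independent inputs, uniform on linear codes, such that*
$$H(Y_k^n)\ge nr_k(a)-o(n)\ \text{ for all }k,\qquad H(V_m^n)\le n\Phi_m(a)\ \text{ for all }m .$$

*Proof of (a).* No receiver sees the layers $j>q_k$ of $X_k$, so we discard them.

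*Step 1: the array.* Give the times independent labels $U_t$, uniform on $[0,1]$, and put
$$e_k(u)=\frac1n\sum_tH\big(X_k(t)\,\big|\,X_k(\tau):\tau\ne t,\ U_\tau<u\big)\in[0,q_k].$$
Realize direct link $k$ as being on when $U_t<p_k$. The chain rule, taken in increasing order of labels, gives
$$H(Y_k^n)=n\int_0^{p_k}e_k(u)\,du .$$

If $u_i\le p_k$, let $q_k-a_{k,i}$ be the average of $e_k$ over slice $i$. Otherwise let $a_{k,i}=q_k$. In both cases, the average of $e_k$ over slice $i$ is at least $q_k-a_{k,i}$.

Put $A_{k,i}=\lceil a_{k,i}-\theta\rceil$, with a single $\theta$ uniform on $[0,1)$. Then $A\in\Omega$ and $\mathbb EA=a$, which proves the claim about $H(Y_k^n)$.

*Step 2: a weaker channel.* Fix $m$, and let $M=(D^{-s_k})_{s,k}$. For each slice $i$, choose a random pair $(J_i,B_i)$ for $M$, subject to
$$\sum_iw_i\Pr[s\in J_i]\le\pi_m(s)\quad\text{for all }s.\tag{3}$$
Define a memoryless channel that first draws a uniform label. If the label lies in slice $i$, the channel draws a fresh copy $(J,B)$ of $(J_i,B_i)$ and outputs
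$$V'=\Big(\Big[\sum_kD^{-s_k}X_k\Big]\Big)_{s\in J}.$$
If the label lies in no slice, it outputs nothing. The label and the pair are known at the output.

Subadditivity of entropy and (3) give $H(V')\le H(V_m)$ for every joint law of $(X_1,\dots,X_K)$, independent or not. Lemma 1 then gives $H(V_m^n)\ge H(V'^n)$.

*Step 3: using independence.* Expand $H(V'^n)$ in increasing order of labels. In the term for time $t$, condition on all inputs at times with smaller labels. This can only decrease the term, and it leaves $X_1(t),\dots,X_K(t)$ independent.

Condition also on $X_k(t)$ for $k\notin B$. The output is now an affine function of the $\sum_{k\in B}q_k$ remaining bits. By (1), this function has rank at least $\deg\det M_{JB}$. The entropy it loses is at most the dimension of its kernel, so the term is at least
$$\deg\det M_{JB}-\sum_{k\in B}\Big(q_k-H\big(X_k(t)\,\big|\,X_k(\tau):U_\tau<U_t\big)\Big).$$
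Given the slice of $U_t$, the pair at time $t$ is independent of all labels. Averaging therefore yields
$$\frac1nH(V_m^n)\ge\sum_iw_i\,\mathbb E\Big[\deg\det M_{J_iB_i}-\sum_{k\in B_i}a_{k,i}\Big].\tag{4}$$

*Step 4: duality and rounding.* Maximizing the right side of (4) subject to (3) is a finite linear program. It is feasible, since all pairs may be empty. By duality, its value is
$$\min_{\lambda\ge0}\Big\{\sum_s\pi_m(s)\lambda_s+\sum_iw_i\max_{(J,B)}\Big(\deg\det M_{JB}-\lambda(J)-\sum_{k\in B}a_{k,i}\Big)\Big\},$$
where $\lambda$ is real. Fix a minimizer and apply Lemma 2 in each slice. Since $\lambda^\theta_s$ has mean $\lambda_s$, the value is at least
$$\int_0^1\Big\{\sum_s\pi_m(s)\lambda_s^\theta+\sum_iw_i\,\mu\big((D^{\lambda^\theta_s+a^\theta_{k,i}-s_k})_{s,k}\big)\Big\}\,d\theta\ \ge\ \mathbb E\,\Phi_m(A).$$

*Proof of (b).* Take binary matrices $\Gamma_i$ of size $\lfloor nw_i\rfloor\times n$, common to all users and layers. On layer $j\le q_k$, interferer $k$ sends
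$$\sum_{i:\,a_{k,i}<j}b_{k,j,i}\Gamma_i,$$
where the $b_{k,j,i}$ are independent uniform row vectors. Only slices with $u_i\le p_k$ occur, so each layer carries at most $np_k$ message bits. By (F1), some choice of the $\Gamma_i$ makes the expected rank deficiency, summed over users and layers, $O(\sqrt n)$. This proves the bound on $H(Y_k^n)$.

In series notation,
$$X_k(t)=\sum_{i,r}\Gamma_i(r,t)\,D^{a_{k,i}}P_{k,i,r},$$
where the $P_{k,i,r}\in\mathcal O$ collect the message bits. Let $\lambda$ attain (2). If the cross state at time $t$ is $s$, then $V_m(t)$ is determined by $[\sum_kD^{\lambda_s-s_k}X_k(t)]$ and $\lambda_s$ further bits. For all $t$ and $s$ at once, these brackets are determined by the vectors
$$\Big(\Big[\sum_kD^{\lambda_s+a_{k,i}-s_k}P_{k,i,r}\Big]\Big)_s ,$$
one for each $(i,r)$. Each vector has entropy at most the value of $\mu$ for slice $i$ in (2). Adding these contributions gives $H(V_m^n)\le n\Phi_m(a)$. ∎

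### B. Arbitrary Direct Links

Let $\mathcal E$ be the set of layers $(k,j)$, with $1\le k\le K$ and $1\le j\le q$. Put $F_{k,j}=\Pr[N_{kk}\ge j]$. For $T\subseteq\mathcal E$, let $T_k$ be the layers of user $k$ in $T$, and let $X_T$ be the input bits indexed by $T$. Write $\hat Y_k$ for the first $N_{kk}$ bits of $X_k$.

In cross state $s$, let layer $(k,j)$ be matchable to any of the output levels $1,\dots,s_k-j+1$. Call $T$ *$s$-resolvable* if its layers can be matched to distinct levels. The resolvable sets form a transversal matroid [15]. By König's theorem, its rank function is
$$\rho_s(T)=\min_{0\le\ell\le q}\big\{\ell+|\{(k,j)\in T:\ j\le s_k-\ell\}|\big\}.\tag{5}$$
In particular, a resolvable set has at most $\ell$ layers with $j>s_k-\ell$. Define
$$\Psi_m(T)=\min_{T'\subseteq T}\Big\{F(T\setminus T')+\sum_s\pi_m(s)\rho_s(T')\Big\}.\tag{6}$$

**Theorem 2.** *Suppose each input $X_k$ determines bits $X_{k,1},\dots,X_{k,q}$, and each $V_m$ is the output of a memoryless MAC with input $X=(X_1,\dots,X_K)$. Assume that*
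$$I(X;V_m\mid\text{cross state }s)\ge H(X_\sigma)-\eta\tag{7}$$
*for every joint law of $X$, every $s$ in the support of $\pi_m$, and every $s$-resolvable $\sigma$. Then, for any independent $X_1^n,\dots,X_K^n$, there is a random $T\subseteq\mathcal E$, whose law does not depend on the cross fading, such that*
$$H(\hat Y_k^n)=n\,\mathbb E\,F(T_k)\ \text{ for all }k,\qquad I(X^n;V_m^n)\ge n\big(\mathbb E\,\Psi_m(T)-\eta\big)\ \text{ for all }m .$$

*Proof.* Give the times independent uniform labels $U_t$, and put $\mathcal A_{k,j}=\{t:U_t<F_{k,j}\}$. These sets decrease in $j$ and realize direct link $k$. Let $L_{k,j}$ be layer $(k,j)$ restricted to $\mathcal A_{k,j}$. Define $\delta_{k,j}\in[0,1]$ by
$$nF_{k,j}\,\delta_{k,j}=H(L_{k,j}\mid L_{k,1},\dots,L_{k,j-1}),$$
with $\delta_{k,j}=0$ if $F_{k,j}=0$. Let $T=\{e\in\mathcal E:\delta_e>\theta\}$, with $\theta$ uniform on $[0,1)$. The chain rule gives the claim about $H(\hat Y_k^n)$.

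Fix $m$. For each $s$, choose a random $s$-resolvable set $\sigma_s$, subject to
$$y_e:=\sum_s\pi_m(s)\Pr[e\in\sigma_s]\le F_e\quad\text{for all }e\in\mathcal E.\tag{8}$$
Order $\mathcal E$ by decreasing $y_e$. For every law of $X$, (7) and the chain rule give
$$I(X;V_m)+\eta\ \ge\ \sum_ey_e\,H(X_e\mid X_{e'}:e'\text{ before }e)\ =\ \int_0^1H(X_{\{e:y_e>u\}})\,du .$$
By Lemma 1, $I(X^n;V_m^n)+n\eta$ is at least the joint entropy of the layers $e$ restricted to $\mathcal B_e=\{t:U_t<y_e\}$.

This joint entropy is a sum over the independent users. Expand each user's part by layers. Since $\mathcal B_e\subseteq\mathcal A_e$, the term for $(k,j)$ is at least the entropy of that layer on $\mathcal B_{k,j}$, given $L_{k,1},\dots,L_{k,j-1}$.

Given $\mathcal A_{k,1},\dots,\mathcal A_{k,j}$, the set $\mathcal B_{k,j}$ keeps each element of $\mathcal A_{k,j}$ independently with probability $y_{k,j}/F_{k,j}$. This uses the nesting of the $\mathcal A_{k,j}$. By the chain rule over time, such thinning retains on average at least that fraction of the conditional entropy. Hence the term is at least $ny_{k,j}\delta_{k,j}$, and
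$$\frac1nI(X^n;V_m^n)+\eta\ge\sum_ey_e\delta_e .$$

By linear programming duality, the maximum of the right side subject to (8) is
$$\min_{\lambda\ge0}\Big\{\sum_e\lambda_eF_e+\sum_s\pi_m(s)\max_{\sigma\ s\text{-resolvable}}\ \sum_{e\in\sigma}(\delta_e-\lambda_e)\Big\}.$$
Fix a minimizer, and put $T'=\{e:\delta_e-\lambda_e>\theta\}\subseteq T$. By the greedy algorithm for matroids [15], the inner maximum equals $\mathbb E\rho_s(T')$. Also $\sum_e\lambda_eF_e\ge\mathbb EF(T\setminus T')$. The value is therefore at least $\mathbb E\Psi_m(T)$. ∎

The matching construction is the *layer code* for $T$. Layers outside $T$ are zero. The layers $e\in T$ are independent, and each is uniform on a linear code of dimension at most $nF_e$. By (F1), the codes can be chosen so that
$$H(\hat Y_k^n)\ge nF(T_k)-o(n).\tag{9}$$

**Lemma 3.** *Restrict the Gaussian inputs to $[0,1)$, and let $X_{k,j}$ be their binary digits. Then (7) holds with*
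$$\eta=\log(q+1)+K\log3+\log\kappa+8 .$$

*Proof.* Fix all levels, with cross state $s$, and put $\beta=X_\sigma$. For each value $b$ of $\beta$, draw a point $x(b)$ from the law of $X$ given $\beta=b$, independently of $\beta$. We may take $X=x(\beta)$. Then $I(X;V_m)$ is at least $I(\beta;V_m)$ conditioned on the function $x(\cdot)$, so we may fix that function.

Put $\Lambda(b)=\lfloor\sum_k2^{s_k}G_{mk}x_k(b)\rfloor$. Applying (F2) to $\Lambda(\beta)-\lfloor V_m\rfloor$ gives $H(\Lambda(\beta)|V_m)<6$. By Jensen's inequality,
$$H(\beta\mid\Lambda(\beta))\le\log\max_b\sum_{b'}\Pr[\Lambda(b')=\Lambda(b)].\tag{10}$$

Fix $b$. Assign to each $b'$ the least integer $\ell\ge0$ such that $2^{s_k}|x_k(b')-x_k(b)|\le2^\ell$ for all $k$. Then $\ell\le q$.

If $\ell\ge1$, some $k$ has $2^{s_k}|x_k(b')-x_k(b)|>2^{\ell-1}$, and necessarily $s_k\ge1$. Given the other gains, the event $\Lambda(b')=\Lambda(b)$ confines $G_{mk}$ to an interval of length at most $2^{2-\ell}$. Its probability is thus at most $4\kappa2^{-\ell}$. This bound is trivial for $\ell=0$.

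Now count the $b'$ assigned to $\ell$. For each $k$ with $s_k>\ell$, the first $s_k-\ell$ digits of $x_k(b')$ take at most three values. Since $\sigma$ is resolvable, at most $\ell$ bits of $b'$ lie outside these digits. So there are at most $3^K2^\ell$ such $b'$.

The sum in (10) is therefore at most $4\kappa3^K(q+1)$. The result follows from
$$I(\beta;V_m)\ge H(\beta)-H(\Lambda(\beta)|V_m)-H(\beta|\Lambda(\beta)).\qquad∎$$

## IV. One-Sided Interference Networks

### A. Outer Bounds

By Fano's inequality, an achievable rate vector satisfies $nR_i\le I(X_i^n;Y_i^n)+o(n)$ for some independent inputs. Conversely, random coding over blocks of length $n$ achieves the rates $\frac1nI(X_i^n;Y_i^n)$ for any admissible independent inputs. These rates are nonnegative, and $\mathcal C$ is closed and convex.

Write $X^n$ for the inputs of all interferers. Independence gives
$$I(X_m^n;Y_m^n)=I(X_m^n,X^n;Y_m^n)-I(X^n;V_m^n).\tag{11}$$

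**Lemma 4.** *In the layered erasure model, all independent inputs satisfy*
$$I(X_m^n;Y_m^n)\le n(\mathbb EN_{mm}+\Delta_m)-H(V_m^n).$$
*If $X_m^n$ is uniform, then also*
$$I(X_m^n;Y_m^n)\ge n\,\mathbb EN_{mm}-H(V_m^n).$$

*Proof.* The right side of (11) is $H(Y_m^n)-H(V_m^n)$. The output occupies at most $\max(N_{mm},\max_kN_{mk})$ levels, and this number has mean $\mathbb EN_{mm}+\Delta_m$. For uniform $X_m^n$, we have $H(Y_m^n)\ge H(Y_m^n|X^n)=n\,\mathbb EN_{mm}$. ∎

Section III bounds the interference terms of all victims through one random $A$ or $T$. The resulting outer bounds therefore place the entire rate vector below a single convex combination of finitely many points.

### B. Optimality of Outer Bounds

#### 1) On–off networks

**Theorem 3.** *For an on–off layered erasure network, let $\mathcal P$ consist of the points*
$$R_k=r_k(a),\qquad R_m=\mathbb EN_{mm}-\Phi_m(a),\qquad a\in\Omega .$$
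*Then $\mathcal R(\mathcal P)\subseteq\mathcal C\subseteq\mathcal R(\mathcal P+\Delta)$. If the network is covered, then $\mathcal C=\mathcal R(\mathcal P)$.*

*Proof.* We have $I(X_k^n;Y_k^n)=H(Y_k^n)$. Theorem 1(a) and Lemma 4 place each achievable vector, up to $o(1)$, below the convex combination of $\mathcal P+\Delta$ given by the law of $A$. Compactness of the convex hull removes the $o(1)$.

For the inner bound, use Theorem 1(b), uniform inputs at the victims, and time sharing. ∎

#### 2) One interferer at a time

**Theorem 4.** *Consider a layered erasure network in which, for each victim $m$, almost surely at most one of $N_{m1},\dots,N_{mK}$ is positive. Let $\mathcal P$ consist of the points*
$$R_k=F(T_k),\qquad R_m=\mathbb EN_{mm}-\sum_{(k,j)\in T}\min\big(F_{k,j},\Pr[N_{mk}\ge j]\big),\qquad T\subseteq\mathcal E .$$
*Then $\mathcal R(\mathcal P)\subseteq\mathcal C\subseteq\mathcal R(\mathcal P+\Delta)$. If the network is covered, then $\mathcal C=\mathcal R(\mathcal P)$. This includes every covered one-to-many channel.*

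*Proof.* In each cross state, $V_m$ reveals all layers with $j\le s_k$, so (7) holds with $\eta=0$. Moreover, $\rho_s(T)$ counts the layers of $T$ with $j\le s_k$. Hence $\Psi_m(T)$ is the sum in the statement. Theorem 2 and Lemma 4 give the outer bound.

Under the layer code for $T$, layer $(k,j)$ contributes to $H(V_m^n)$ at most its dimension, and at most its expected number of received bits. Thus $H(V_m^n)\le n\Psi_m(T)$. Now (9) and Lemma 4 give the inner bound. ∎

#### 3) Gaussian networks

Here neither the on–off assumption nor the assumption of Theorem 4 is needed.

**Theorem 5.** *Consider the Gaussian model of Section II with any joint law of the levels, and put $\gamma=11+2\log\kappa$. As $T$ ranges over the subsets of $\mathcal E$, let $\mathcal P^-$ consist of the points*
$$R_k=F(T_k)-\gamma,\qquad R_m=\mathbb EN_{mm}-\Psi_m(T)-\gamma-K,$$
*and let $\mathcal P^+$ consist of the points*
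$$R_k=F(T_k)+\gamma,\qquad R_m=\mathbb EN_{mm}-\Psi_m(T)+\gamma+2K+\log(q+1)+\Delta_m .$$
*Then $\mathcal R(\mathcal P^-)\subseteq\mathcal C\subseteq\mathcal R(\mathcal P^+)$. For a covered network, the gap is at most $2\gamma$ bits per interferer and $2\gamma+3K+\log(q+1)$ bits per victim, whatever the number of victims.*

*Proof of the outer bound.* Let $Q_k$ be the sequence of integer parts of $X_k^n$. By (F2), Jensen's inequality and the power constraint, $H(Q_k)\le n(2\log3+2)<6n$.

Given $Q=(Q_1,\dots,Q_K)$, the fractional parts of the inputs are independent across users, and the integer parts can be subtracted from every output. Apply Theorem 2 and Lemma 3 to the fractional parts for each value of $Q$, and average. This gives one random $T$ with
$$H(\hat Y_k^n|Q_k)=n\,\mathbb EF(T_k),\qquad I(X^n;V_m^n)\ge I(X^n;V_m^n|Q)\ge n\big(\mathbb E\Psi_m(T)-\eta\big).$$

Given $Q_k$ and $\hat Y_k^n$, each $2^{N_{kk}}X_k(t)$ lies in a known interval of length 1. The remaining mutual information is at most $\frac12\mathbb E\log(1+G_{kk}^2)\le\frac12$ per channel use. Hence
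$$I(X_k^n;Y_k^n)\le n\big(\mathbb EF(T_k)+7\big).$$

For a victim, the Gaussian maximum entropy bound and Jensen's inequality give
$$I(X_m^n,X^n;Y_m^n)\le n\big(\mathbb EN_{mm}+\Delta_m+\tfrac12\log(K+2)\big).$$
Substitute into (11) and use $K\log3+\frac12\log(K+2)\le2K+1$. Compactness completes the argument as in Theorem 3.

*Proof of the inner bound.* Fix $T$. The interferers send $X_k=\sum_jX_{k,j}2^{-j}$, using the layer code for $T$. The victims send i.i.d. standard normal inputs.

If $G$ has density at most $\kappa$, then $\Pr[2\kappa|G|<x]\le x$. Therefore
$$\mathbb E\log(1/|G|)\le\log(2e\kappa).\tag{12}$$

When $N_{kk}\ge1$, the integer $\lfloor2^{N_{kk}}X_k\rfloor$ encodes $\hat Y_k$. It differs from $\lfloor Y_k/G_{kk}\rfloor$ by at most $1+|Z_k/G_{kk}|$. By (F2) and (12),
$$H(\hat Y_k|Y_k)\le2\,\mathbb E\log(2|G_{kk}|+|Z_k|)+2\log(2e\kappa)+2\le\gamma .$$
This bound is trivial when $N_{kk}=0$. With (9), we obtain $I(X_k^n;Y_k^n)\ge n(F(T_k)-\gamma)-o(n)$.

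Fix a victim $m$, and let $T'$ attain (6). To bound $I(X^n;V_m^n)$, first reveal the layers in $T\setminus T'$, at a cost of at most $nF(T\setminus T')$ bits. Then bound the rest one channel use at a time.

In cross state $s$, take $\ell$ attaining (5) for $T'$, and reveal the bits of $T'$ with $j\le s_k-\ell$, at a cost of one bit each. Every $2^{s_k}X_k$ then lies in a known interval of length at most $2^\ell$, and the inputs are still independent. The remaining mutual information is at most
$$\tfrac12\mathbb E\log\Big(1+4^\ell\sum_kG_{mk}^2\Big)\le\ell+\tfrac12\log(K+1).$$
Adding the costs gives $I(X^n;V_m^n)\le n(\Psi_m(T)+K)$.

Finally, by (12),
$$I(X_m^n,X^n;Y_m^n)\ge I(X_m^n;Y_m^n|X^n)\ge n\big(\mathbb EN_{mm}-\log(2e\kappa)\big).$$
Equation (11) and time sharing complete the proof. ∎

The first example below compares alignment in the two models. The second shows that the layered erasure results need some restriction on the interferers.

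**Example 1 (Alignment under fading).** Take $q=1$, $K=2$, and one victim with $N_{mm}=1$. Each interferer's direct link is on with probability $1/2$. The cross links are independently on with probability $0.9$.

The rates $R_1=R_2=1/2$ force $a=0$. The best subspace in (2) is spanned by $(1,1)$, so $\Phi_m=0.18+0.5=0.68$. By Theorem 3, the victim's largest rate is exactly $0.32$. Uniform i.i.d. inputs at the interferers would leave it only $0.01$.

Now multiply all levels by a large $q$ and use the Gaussian model with fixed $\kappa$. Since $\rho_{(q,q)}(T')\ge|T'|/2$, we have $\Psi_m(T)\ge0.99F(T)$, with equality for $T=\mathcal E$. By Theorem 5, when both interferers have rate $q/2-\gamma$, the victim's largest rate is $0.01q+O(\log q)$. Small-scale fading removes the gain of the common code.

**Example 2 (Layers that the intended receiver never sees).** In the layered erasure model, take $q=K=2$, $N_{11}=N_{22}=1$ and $N_{mm}=2$. The cross state is $(2,1)$ or $(1,2)$, each with probability $1/2$. This network is covered, but it is in neither of the classes of Theorems 3 and 4.

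If the second layers are empty, $V_m$ reveals both first layers. Then $R_1=R_2=1$ forces $R_m=0$.

Instead, over two channel uses, let interferer 1 send $(b,b')$ and then $(b',b)$. Let interferer 2 send $(c,c')$ and then $(c',c)$, where all four bits are independent and uniform. If the states are $(2,1)$ and then $(1,2)$, the interference is
$$(b,\ b'+c),\qquad(c',\ c+b'),$$
which has entropy 3. The reverse order also gives 3, and equal states give 4. The interference entropy is thus $7/4$ per channel use. By Lemma 4, the rates $(1,1,1/4)$ are achievable.

## V. Concluding Remarks

We have determined the capacity region of covered layered erasure one-sided networks in two cases: on–off networks with arbitrary cross fading, and networks in which each victim hears at most one interferer at a time. For covered Gaussian networks with independent small-scale fading of bounded density, the region is determined within $\log\log\mathrm{SNR}+O(K)$ bits per user, for every joint law of the levels. In each case, one family of erasure codes is optimal, or approximately so, for all victims simultaneously.

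Three questions remain open. For networks that are not covered, our bounds leave the additional gap $\Delta_m$. For layered erasure networks outside the two classes, Example 2 shows that further coding ideas are needed. For Gaussian networks, we do not know whether the term $\log(q+1)$ can be replaced by a constant.
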